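\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hc}{H^{\mathrm{cts}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Hoeffding Suffices for Over-parametrization in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

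\begin{abstract}
We give one short proof of the quartic, cubic and quadratic over-parametrization theorems of Song and Yang (2019), in a stronger form. A single two-sided inequality replaces the analysis of the Gram matrix at initialization, the perturbation analysis, and the error terms of a gradient step. The only concentration tool is the scalar Hoeffding bound.
\end{abstract}

\section{Introduction}

A wide neural network trained by gradient descent typically fits its training data, even when the labels are random \cite{zbh17}, although the loss is neither convex nor smooth. Over-parametrization theory explains this by showing that a wide enough network trains almost like a linear model \cite{jgh18,ll18,dzps19,als19,adhlw19}.

The basic case is a two-layer ReLU network with $m$ neurons and $n$ data points, in which only the first layer is trained. Let $\lambda$ be the least eigenvalue of the infinite-width Gram matrix and $\delta$ the failure probability. Du, Zhai, Poczos and Singh \cite{dzps19} proved linear convergence for $m=\Omega(\lambda^{-4}n^6\delta^{-3})$. The main theorem of Song and Yang \cite{sy19} lowers this to $\Omega(\lambda^{-4}n^4\poly(\log(n/\delta)))$, and they reach $n^3$ and $n^2$ under further assumptions on the data. Oymak and Soltanolkotabi \cite{os20} obtained a bound in terms of the spectral norm of the data matrix, and Razborov \cite{r22} improved it for random data. The analysis becomes easier if the last layer is also trained \cite{n21}, and the width can be reduced by coupling the initial weights and rescaling the output \cite{mosw22}. Both changes alter the training procedure. We keep the original procedure and ask:

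\begin{center}
\emph{How little does it take to prove that gradient descent converges at these widths?}
\end{center}

Our contributions are the following.
\begin{itemize}
\item We prove the convergence theorem from one lemma on the Gram matrix, a tail bound on the initial output, and a short induction. Section~\ref{sec:main} contains the whole argument.
\item The same proof gives all three widths of \cite{sy19}, with one logarithmic factor and a larger step size. Their quadratic bound uses two additional assumptions. For unit vectors, either one turns out to be enough.
\end{itemize}

The method is \emph{bracketing}, familiar from the proof of the Glivenko--Cantelli theorem \cite[Chapter 19]{v98}. To control infinitely many empirical averages, one traps them between a few fixed averages with nearly equal means. Here two averages for each matrix entry will do.

\subsection{Our Results}

Throughout, $n\geq 2$ and $x_1,\dots,x_n\in\R^d$ are nonzero vectors with $\|x_i\|_2\leq 1$. We write $\ov{x}_i=x_i/\|x_i\|_2$. For unit vectors the bars can be ignored.

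\begin{definition}[Gram matrix and overlap]\label{def:H}
For $w\in\R^d$ and $i,j\in[n]$, let $H(w)_{i,j}=x_i^\top x_j\one_{w^\top x_i\geq 0,\,w^\top x_j\geq 0}$. Set
\begin{align*}
\Hc=\E_{w\sim\N(0,I)}[H(w)],\qquad \lambda=\lambda_{\min}(\Hc),\qquad \mu=\max_{i\in[n]}\sum_{j=1}^n(\ov{x}_i^\top x_j)^2 .
\end{align*}
\end{definition}

\begin{assumption}[Conditions on the data, from \cite{sy19}]\label{ass:data}
We consider three conditions.\footnote{These are Parts 1, 2 and 4 of Assumption 1.2 in \cite{sy19}. As in that paper, the exceptional probability in Part 2 is taken to be zero. Their variance parameter $\beta$ is not needed here.}
\begin{enumerate}
\item $\lambda>0$.
\item $\|H(w)-\Hc\|\leq\alpha$ almost surely, for $w\sim\N(0,I)$.
\item $|x_i^\top x_j|\leq\theta/\sqrt{n}$ whenever $i\neq j$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Informal of Theorem~\ref{thm:main}]\label{thm:informal}
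Suppose that $\lambda>0$ and the labels are bounded. If $m=\Omega(\lambda^{-4}n^2\mu^2\log(n/\delta))$ and the step size satisfies $\eta\leq 1/\|\Hc\|$, then with probability at least $1-\delta$ the norm of the residual decays at least as fast as $(1-\eta\lambda/2)^k$.
\end{theorem}

Parts 2 and 3 play no role in the proof. They serve afterwards to estimate the parameters. We always have $\mu\leq n$, Part 2 gives $\mu\leq 4\alpha$, and for unit vectors Part 3 gives $\mu\leq 1+\theta^2$. Hence the last row of Table~\ref{tab:results} implies the three rows taken from \cite{sy19}; see Corollary~\ref{cor:sy}.

\begin{table}[ht]
\centering
\caption{Sufficient width and step size, up to constants. The formal version of the quartic bound, Theorem 3.7 of \cite{sy19}, is stated with one logarithm, while its proof gives three. We prove it with one.}\label{tab:results}
\medskip
\begin{tabular}{|l|l|l|l|}
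\hline
{\bf Reference} & $m$ & $\eta$ & {\bf Parts used}\\ \hline
\cite{dzps19} & $\lambda^{-4}n^6\delta^{-3}$ & $\lambda/n^2$ & 1\\ \hline
\cite[Theorem 1.4]{sy19} & $\lambda^{-4}n^4\log^3(n/\delta)$ & $\lambda/n^2$ & 1\\ \hline
\cite[Theorem 1.5]{sy19} & $\lambda^{-4}n^3\alpha\log^3(n/\delta)$ & $\lambda/(\alpha n)$ & 1, 2\\ \hline
\cite[Theorem 1.6]{sy19} & $\lambda^{-4}n^2\alpha(\alpha+\theta^2)\log^3(n/\delta)$ & $\lambda/(\alpha n)$ & 1, 2, 3\\ \hline
Theorem~\ref{thm:main} & $\lambda^{-4}n^2\mu^2\log(n/\delta)$ & $1/\|\Hc\|$ & 1\\ \hline
\end{tabular}
\end{table}

We do not claim the smallest width for every data set. Let $X$ be the data matrix. With a slightly different output layer, \cite{os20} needs width of order $\lambda^{-4}n\|X\|^6$. This beats our bound when $\|X\|$ is small. On the other hand, for unit vectors with all pairwise inner products equal to $1/\sqrt n$, it has $n^{5/2}$ where ours has $n^2\log(n/\delta)$.

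The proof also yields a bound on the training speed (Appendix~\ref{sec:speed}). We do not treat the results of \cite{sy19} on generalization and regularization.

\subsection{Technical Overview}

The earlier proofs that we know for this model all compare the training dynamics with the random Gram matrix, or the Jacobian, at initialization. Besides a bound on the initial loss and an induction on time, both of which we keep, they have three stages.
\begin{enumerate}
\item The initial Gram matrix is shown to have a large least eigenvalue, by entrywise or matrix concentration.
\item The activations that can flip near the initial point are counted. The count is converted into a perturbation bound for the Gram matrix \cite{dzps19,sy19} or the Jacobian \cite{os20}.
\item The errors caused by a finite step across the kink of the ReLU are estimated. In \cite{dzps19,sy19} the neurons are split into stable and unstable ones, and the change in the loss is expanded into four terms that are bounded separately. In \cite{os20} this is done by a general convergence theorem for non-smooth least squares.
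\end{enumerate}

We use one object in place of these stages: a Gram matrix $K(V,W)$ in which the activations of $x_i$ are read at weights $V$ and those of $x_j$ at weights $W$. A gradient step multiplies the residual \emph{exactly} by $I-\eta K_k$, where $K_k$ is an average of such matrices. So there are no error terms.

Next, an activation is a monotone function of its pre-activation. Suppose no pre-activation has moved by more than $R$. Then the number of neurons contributing to $K(V,W)_{i,j}$ lies between two counts that depend only on the initialization, obtained by moving the threshold from $0$ to $R$ and to $-R$. Hoeffding's bound for these two counts compares every $K(V,W)$ directly with $\Hc$. We never need the initial Gram matrix or the set of flipped neurons.

Nothing is lost by using so crude a tool. Its sampling error is of order $\sqrt{\log(n/\delta)/m}$, which is already below the radius $R$ that the induction needs. This is why the scalar and matrix Bernstein inequalities of \cite{sy19} can be dropped. The parameter $\mu$ appears because we measure movement only along the data directions.

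Several ingredients are borrowed. The induction and the use of Gaussian anti-concentration come from \cite{dzps19}. Combining exponential tail bounds for the entries with the Frobenius norm is how \cite{sy19} reached $n^4$. Averaging the Jacobian along a step is a device of Oymak and Soltanolkotabi \cite{os19}; see also \cite{zmg19}. Gram matrices at two different weights occur in \cite{suy19,hxap20}, and Su and Yang \cite{suy19} use them to bound the next residual from both sides. Step sizes of order $1/\|\Hc\|$ were obtained in \cite{wdw19}. What is new, to our knowledge, is to bracket the two-point matrix itself, and the resulting bound in terms of $\mu$.

\subsection{Open Problems}

Song and Yang record a question of Yin Tat Lee on whether nearly linear width suffices. Our proof pays one factor of $n$ for the initial loss and another for the Frobenius norm, so it leaves the following version unanswered.

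\begin{open}
Does Theorem~\ref{thm:informal} hold for $m\geq n\cdot\poly(\mu,\lambda^{-1},\log(n/\delta))$?
\end{open}

\paragraph{Roadmap}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:three} deduces the three bounds of \cite{sy19}. Appendix~\ref{sec:tools} states Hoeffding's bound, and Appendix~\ref{sec:speed} treats the training speed.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\phi(z)=\max\{z,0\}$, and $\one_A$ for the indicator of $A$. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. We fix $\delta\in(0,1)$ and put
\begin{align*}
\ell=\log(4n^2/\delta)\leq 4\log(n/\delta).
\end{align*}

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{dzps19,sy19}. For weights $W=(w_1,\dots,w_m)$ with $w_r\in\R^d$, and labels $y\in\R^n$, the network and the loss are
\begin{align*}
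f(W,x,a)=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x),\qquad L(W)=\frac12\sum_{i=1}^n\big(f(W,x_i,a)-y_i\big)^2 .
\end{align*}
The initial weights $w_r(0)\sim\N(0,I)$ and the uniform signs $a_r\in\{-1,+1\}$ are all independent. The signs stay fixed during training. Let $u_i(k)=f(W(k),x_i,a)$ be the predictions after $k$ steps, and let $e(k)=u(k)-y$ be the residual. Gradient descent with step size $\eta>0$ is
\begin{align}\label{eq:gd}
w_r(k+1)-w_r(k)=-\frac{\eta a_r}{\sqrt m}\sum_{j=1}^n e_j(k)\,x_j\one_{w_r(k)^\top x_j\geq 0}.
\end{align}
We join the iterates by segments: $W(k+t)=(1-t)W(k)+tW(k+1)$ for $t\in[0,1]$.

\section{Hoeffding Suffices}\label{sec:main}

\subsection{Bracketing the two-point Gram matrix}

For weights $V=(v_1,\dots,v_m)$ and $W=(w_1,\dots,w_m)$, define $K(V,W)\in\R^{n\times n}$ by
\begin{align*}
K(V,W)_{i,j}=x_i^\top x_j\cdot\frac1m\sum_{r=1}^m\one_{v_r^\top x_i\geq 0,\;w_r^\top x_j\geq 0}.
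\end{align*}
Let $\Q_R$ be the set of all $W$ such that $|\ov{x}_i^\top(w_r-w_r(0))|\leq R$ for all $r\in[m]$ and $i\in[n]$.

\begin{lemma}[Bracketing]\label{lem:bracket}
Fix $R\geq\sqrt{\ell/m}$. With probability at least $1-\delta/2$,
\begin{align*}
\|K(V,W)-\Hc\|\leq 2R\sqrt{n\mu}\qquad\text{for all }V,W\in\Q_R .
\end{align*}
\end{lemma}

\begin{proof}
Fix $i,j$. For a threshold $\tau\in\R$, let
\begin{align*}
P(\tau)=\frac1m\sum_{r=1}^m\one_{w_r(0)^\top\ov{x}_i\geq\tau,\;w_r(0)^\top\ov{x}_j\geq\tau},\qquad p(\tau)=\E[P(\tau)],
\end{align*}
so that $\Hc_{i,j}=x_i^\top x_j\,p(0)$. Each of $w_r(0)^\top\ov{x}_i$ and $w_r(0)^\top\ov{x}_j$ is a standard Gaussian, and lies in a given interval of length $R$ with probability at most $R/\sqrt{2\pi}\leq R/2$. Hence $|p(\pm R)-p(0)|\leq R$.

By Lemma~\ref{lem:hoeffding}, we have $P(R)\geq p(R)-R$ and $P(-R)\leq p(-R)+R$, except with probability $2\exp(-2mR^2)\leq\delta/(2n^2)$. In that case, for all $V,W\in\Q_R$,
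\begin{align}\label{eq:bracket}
p(0)-2R\;\leq\;P(R)\;\leq\;\frac1m\sum_{r=1}^m\one_{v_r^\top x_i\geq 0,\;w_r^\top x_j\geq 0}\;\leq\;P(-R)\;\leq\;p(0)+2R,
\end{align}
where the two middle steps hold term by term, by the definition of $\Q_R$. Thus the $(i,j)$ entry of $K(V,W)-\Hc$ is at most $2R|x_i^\top x_j|$ in absolute value. Take a union bound over $i,j$, and use $\|\cdot\|\leq\|\cdot\|_F$ and $\sum_{i,j}(x_i^\top x_j)^2\leq n\mu$.
\end{proof}

\subsection{Writing one step exactly}

\begin{fact}\label{fact:step}
Let $K_k=\int_0^1K(W(k+t),W(k))\,\mathrm{d}t$. Then $e(k+1)=(I-\eta K_k)\,e(k)$.
\end{fact}

\begin{proof}
For real $b,c$ we have $\phi(c)-\phi(b)=(c-b)\int_0^1\one_{(1-t)b+tc\geq 0}\,\mathrm{d}t$. Therefore
\begin{align*}
e_i(k+1)-e_i(k)&=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\,x_i^\top\big(w_r(k+1)-w_r(k)\big)\int_0^1\one_{w_r(k+t)^\top x_i\geq 0}\,\mathrm{d}t\\
&=-\eta\sum_{j=1}^n(K_k)_{i,j}\,e_j(k),
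\end{align*}
where the second step substitutes Eq.~\eqref{eq:gd} and uses $a_r^2=1$.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Main result]\label{thm:main}
Suppose that $\lambda>0$, and let $B=\|y\|_2+\sqrt{2n\ell}$. If
\begin{align*}
m\geq 64\,\lambda^{-4}n\mu^2B^2\qquad\text{and}\qquad 0<\eta\leq 1/\|\Hc\|,
\end{align*}
then with probability at least $1-\delta$, every integer $k\geq 0$ satisfies
\begin{align}\label{eq:rate}
\|u(k)-y\|_2\leq(1-\eta\lambda/2)^k\,\|u(0)-y\|_2 .
\end{align}
\end{theorem}

\begin{proof}
{\bf Choice of $R$.}
Set
\begin{align}\label{eq:R}
R=\frac{2\sqrt{\mu}\,B}{\lambda\sqrt m},\qquad \xi=2R\sqrt{n\mu}=\frac{4\mu\sqrt n\,B}{\lambda\sqrt m}.
\end{align}
The hypothesis on $m$ says that $\xi\leq\lambda/2$. Since $\lambda\leq\|\Hc\|_F\leq\sqrt{n\mu}$ and $B\geq\sqrt{n\ell}$, we have $R\geq\sqrt{\ell/m}$. So with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:bracket} holds and, by Claim~\ref{cla:u0} below, $\|e(0)\|_2\leq B$. Fix such an initialization.

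{\bf Induction.}
Eq.~\eqref{eq:rate} is trivial at step $0$. Suppose it holds at steps $0,\dots,k$. For all $r$ and $i$,
\begin{align*}
\sum_{s=0}^k\big|\ov{x}_i^\top\big(w_r(s+1)-w_r(s)\big)\big|\;\leq\;\eta\sqrt{\frac{\mu}{m}}\,\sum_{s=0}^k\|e(s)\|_2\;\leq\;\eta\sqrt{\frac{\mu}{m}}\cdot\frac{2B}{\eta\lambda}\;=\;R,
\end{align*}
where the first step is Eq.~\eqref{eq:gd} with Cauchy--Schwarz, and the second sums a geometric series. Hence $W(t)\in\Q_R$ for all real $t\in[0,k+1]$, and Lemma~\ref{lem:bracket} gives $\|K_k-\Hc\|\leq\xi$. The eigenvalues of the symmetric matrix $I-\eta\Hc$ lie in $[0,1-\eta\lambda]$, so
\begin{align*}
\|I-\eta K_k\|\leq\|I-\eta\Hc\|+\eta\xi\leq 1-\eta\lambda/2 .
\end{align*}
By Fact~\ref{fact:step}, Eq.~\eqref{eq:rate} holds at step $k+1$.
\end{proof}

\subsection{Technical Claim}

\begin{claim}\label{cla:u0}
With probability at least $1-\delta/2$, we have $\|u(0)\|_2\leq\sqrt{2n\ell}$.
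\end{claim}

\begin{proof}
Fix $i$ and let $g_r=w_r(0)^\top x_i$. Averaging over the sign $a_r$ gives, for every real $t$,
\begin{align*}
\E[\exp(ta_r\phi(g_r))]=\E[\cosh(t\phi(g_r))]\leq\E[\cosh(tg_r)]\leq\exp(t^2/2).
\end{align*}
Lemma~\ref{lem:hoeffding} with $\sigma=1$ yields $\Pr[|u_i(0)|\geq\sqrt{2\ell}]\leq 2\exp(-\ell)\leq\delta/(2n)$. Take a union bound over $i$.
\end{proof}

\section{Quartic, Cubic and Quadratic Follow}\label{sec:three}

The quartic bound needs only $\mu\leq n$ and $\|\Hc\|\leq n$. For the other two, we express $\mu$ and $\|\Hc\|$ through the parameters of \cite{sy19}.

\begin{lemma}\label{lem:mu}
Part 2 of Assumption~\ref{ass:data} implies $\|\Hc\|\leq 2\alpha$ and $\mu\leq 4\alpha$. For unit vectors, Part 3 implies $\mu\leq 1+\theta^2$.
\end{lemma}

\begin{proof}
The second statement is immediate from the definition of $\mu$. For the first, note that for almost every $w$, no $w^\top x_j$ vanishes and Part 2 holds at both $w$ and $-w$. Then $H(w)$ and $H(-w)$ are supported on complementary diagonal blocks, so
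\begin{align*}
\max\{\|H(w)\|,\|H(-w)\|\}=\|H(w)-H(-w)\|\leq 2\alpha .
\end{align*}
Taking expectations gives $\|\Hc\|\leq 2\alpha$. Now fix one such $w$. Since $\|AA^\top\|=\|A^\top A\|$ for every matrix $A$, the sum of $x_jx_j^\top$ over $\{j:w^\top x_j>0\}$ has norm $\|H(w)\|$. The sum over the remaining $j$ has norm $\|H(-w)\|$. Thus $\mu\leq\|\sum_{j}x_jx_j^\top\|\leq 4\alpha$.
\end{proof}

\begin{corollary}[Contains Theorems 1.4--1.6 and 3.7 of \cite{sy19}]\label{cor:sy}
Suppose that $\lambda>0$ and $|y_i|=O(1)$ for all $i$, and that one of the following holds.
\begin{enumerate}
\item[(a)] $m=\Omega(\lambda^{-4}n^4\log(n/\delta))$ and $\eta\leq 1/n$.
\item[(b)] Part 2 of Assumption~\ref{ass:data} holds, $m=\Omega(\lambda^{-4}n^2\min\{n,\alpha\}^2\log(n/\delta))$ and $\eta\leq 1/(2\alpha)$.
\item[(c)] Part 3 holds, the $x_i$ are unit vectors, $m=\Omega(\lambda^{-4}n^2(1+\theta^2)^2\log(n/\delta))$ and $\eta\leq 1/n$.
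\end{enumerate}
Then with probability at least $1-\delta$, every integer $k\geq 0$ satisfies
\begin{align*}
\|u(k)-y\|_2^2\leq(1-\eta\lambda/2)^k\,\|u(0)-y\|_2^2 .
\end{align*}
\end{corollary}

\begin{proof}
We have $B^2=O(n\log(n/\delta))$, $\mu\leq n$ and $\|\Hc\|\leq\sqrt{n\mu}\leq n$. Together with Lemma~\ref{lem:mu}, this verifies the hypotheses of Theorem~\ref{thm:main} in each case. Square Eq.~\eqref{eq:rate} and use $(1-\eta\lambda/2)^{2k}\leq(1-\eta\lambda/2)^k$.
\end{proof}

Case (a) is the quartic theorem. Case (b) contains both the cubic and the quadratic theorem, because $\min\{n,\alpha\}^2$ is at most $n\alpha$ and at most $\alpha^2$. The step sizes $\lambda/(4n^2)$ and $\lambda/(4\alpha n)$ chosen in \cite{sy19} are admissible, since $\lambda\leq\Hc_{1,1}\leq 1/2$.

\section{Conclusion}

Linear convergence at the widths of \cite{sy19} follows from the fundamental theorem of calculus and the monotonicity of the ReLU activation pattern. The first turns a gradient step into an exact linear map. The second, through Eq.~\eqref{eq:bracket}, keeps that map close to its infinite-width limit along the entire trajectory.

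\appendix

\section{Probability Tools}\label{sec:tools}

We use Hoeffding's bound in its usual sub-Gaussian form.

\begin{lemma}[Hoeffding bound \cite{h63}]\label{lem:hoeffding}
Let $Z_1,\dots,Z_m$ be independent, and suppose that $\E[\exp(tZ_r)]\leq\exp(\sigma^2t^2/2)$ for all $r$ and all real $t$. For $s>0$, each of the events $\sum_r Z_r\geq s$ and $\sum_r Z_r\leq -s$ has probability at most $\exp(-s^2/(2m\sigma^2))$. The hypothesis holds with $\sigma=1/2$ if $Z_r=Y_r-\E[Y_r]$ and $Y_r\in[0,1]$.
\end{lemma}

\section{Training Speed}\label{sec:speed}

Arora et al.\ \cite{adhlw19} showed that, from a small initialization, the residual follows the spectrum of $\Hc$. This can be read off from the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:speed}
Let $\Hc=\sum_{i}\lambda_iq_iq_i^\top$ with $q_1,\dots,q_n$ orthonormal. Suppose that $\lambda>0$, $\epsilon\in(0,1]$ and $0<\eta\leq 1/\|\Hc\|$. Initialize $w_r(0)\sim\N(0,\kappa^2I)$, where
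\begin{align*}
0<\kappa\leq\frac{\epsilon}{2\sqrt{2n\ell}}\qquad\text{and}\qquad m\geq\frac{256\,n\mu^2(\|y\|_2+1)^4}{\epsilon^2\kappa^2\lambda^4}.
\end{align*}
Then with probability at least $1-\delta$, every integer $k\geq 0$ satisfies
\begin{align*}
\bigg|\,\|u(k)-y\|_2-\Big(\sum_{i=1}^n(1-\eta\lambda_i)^{2k}(q_i^\top y)^2\Big)^{1/2}\bigg|\leq\epsilon .
\end{align*}
\end{theorem}

\begin{proof}
By homogeneity of $\phi$, the sequence $W(k)/\kappa$ is gradient descent from the standard initialization, with labels $y/\kappa$ and the same matrices $K_k$. For that problem $B\leq(\|y\|_2+1)/\kappa$, so Theorem~\ref{thm:main} applies. On the event fixed in its proof, and with $\xi$ as in Eq.~\eqref{eq:R}, scaling back gives
\begin{align*}
\|u(0)\|_2\leq\kappa\sqrt{2n\ell}\leq\frac{\epsilon}{2},\qquad \sum_{s\geq 0}\|e(s)\|_2\leq\frac{2\kappa B}{\eta\lambda},\qquad \|K_s-\Hc\|\leq\xi\quad\text{for all }s .
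\end{align*}
Let $M=I-\eta\Hc$, so that $\|M\|\leq 1$. Unrolling Fact~\ref{fact:step},
\begin{align*}
e(k)=M^k(u(0)-y)+\eta\sum_{s=0}^{k-1}M^{k-1-s}(\Hc-K_s)\,e(s).
\end{align*}
Therefore
\begin{align*}
\|e(k)+M^ky\|_2\leq\frac{\epsilon}{2}+\frac{2\xi\kappa B}{\lambda}\leq\frac{\epsilon}{2}+\frac{8\mu\sqrt n\,(\|y\|_2+1)^2}{\kappa\lambda^2\sqrt m}\leq\epsilon .
\end{align*}
Finally, $\|M^ky\|_2^2=\sum_i(1-\eta\lambda_i)^{2k}(q_i^\top y)^2$.
\end{proof}

For bounded labels and fixed $\epsilon$, the required width is $O(\lambda^{-4}\kappa^{-2}n^3\mu^2)$. This replaces the factors $n^6$ and $n^4\alpha^2$ in Theorems 1.7 and 1.8 of \cite{sy19} by $n^5$ and $n^3\alpha^2$. The factor $\epsilon^{-2}$ in our width appears in \cite{adhlw19} but is not displayed in \cite{sy19}.

\end{document}
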